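\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{On Sums of Brockett Costs:\\ Trace Minimization and Bell Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize $\sum_{t=1}^m\tr(D_tX^{\HH}A_tX)$ subject to $X^{\HH}BX=J_k=\diag(\pm1)$. The data are Hermitian, $B$ is nonsingular, the pencils $A_t-\lambda B$ share a $B$-orthonormal eigenbasis, and the weights $D_t$ commute with each other and with $J_k$. For definite $B$, eigenvectors are known to be optimal. For indefinite $B$, the case of one term suggests that they are optimal unless a hyperbolic plane rotation drives the cost to $-\infty$. We prove this principle for $m\le2$, and for each $m\ge3$ we determine exactly the inertias of $B$ and $J_k$ for which it always holds. It fails because Bell inequalities can be violated. The data define a Bell functional with two settings per party, and the infimum is finite for every $d$-fold repetition of the eigenvalues if and only if this functional is nonnegative on all quantum correlations. When $m$ and the matrix sizes are part of the input, this property is undecidable, and it is NP-hard to decide whether a single infimum is $-\infty$. An example of order $7$ has a finite minimum below the best value given by the eigenvectors.
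\end{abstract}

\section{Introduction}
A trace minimization principle identifies an optimization problem that an eigensolver can solve. The model is Fan's theorem \cite{fan}: for Hermitian $A$, the least value of $\tr(X^{\HH}AX)$ over $X^{\HH}X=I_k$ is the sum of the $k$ smallest eigenvalues, and eigenvectors attain it. Kova\v{c}-Striko and Veseli\'c \cite{kove} and Liang, Li, and Bai \cite{lilb} carried this over to positive semi-definite pencils $A-\lambda B$, meaning that $A-\lambda_0B\succeq0$ for some real $\lambda_0$, under the constraint
\[
X^{\HH}BX=J_k:=\diag(I_{k_+},-I_{k_-}).
\]
Liang, Wang, Zhang, and Li \cite{lwzl} added a weight, as in Brockett's cost function \cite{broc}. For indefinite $B$ and $D=\diag(D_+,D_-)\succeq0$, partitioned like $J_k$, they proved
\begin{equation}\label{eq:lwzl}
\inf_{X^{\HH}BX=J_k}\tr(DX^{\HH}AX)=\sum_{i=1}^{k_+}\omega_i^+\lambda_i^+-\sum_{i=1}^{k_-}\omega_i^-\lambda_i^-.
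\end{equation}
Here $\omega_1^\pm\ge\omega_2^\pm\ge\cdots$ are the eigenvalues of $D_\pm$, and $\cdots\le\lambda_2^-\le\lambda_1^-\le\lambda_1^+\le\lambda_2^+\le\cdots$ are those of the pencil. Liang and Li \cite{lili} later settled the case of an arbitrary Hermitian weight. For diagonalizable data and nonsingular $B$, these results follow one pattern: either a hyperbolic rotation in one plane sends the cost to $-\infty$, or eigenvectors are optimal.

We ask whether the pattern survives when several such costs with the same eigenvectors are added:
\begin{equation}\label{eq:main}
\inf_{X^{\HH}BX=J_k}\ \sum_{t=1}^m\tr(D_tX^{\HH}A_tX).
\end{equation}
Sums of Brockett costs occur, for instance, in heteroscedastic principal component analysis \cite{gibb}. For definite $B$ the answer is yes for every $m$. Birkhoff's theorem, used as by Hoffman and Wielandt \cite{howi}, reduces \eqref{eq:main} to an assignment problem \cite{bmtz,gibb}. For indefinite $B$ the question has, to our knowledge, not been raised. The nearest work we know concerns the squared moduli of the entries of $J$-unitary matrices of order $3$ \cite{nabp}, and lower bounds for squared moduli by doubly stochastic matrices \cite{elfr,bhja,zhli}. Such bounds handle costs with nonnegative coefficients, whereas the difficulty in \eqref{eq:main} comes from coefficients of both signs.

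Our first result, Theorem~\ref{thm:class}, answers the question for nonsingular $B$. The pattern survives for two terms. For three or more it can fail, and it does so exactly for an explicit list of inertias, which includes the constraint $X^{\HH}JX=J$ with $J=\diag(I_2,-I_2)$.

Our second result, Theorem~\ref{thm:bell}, explains the failure and gives the correct finiteness condition. The directions in which a $J$-unitary matrix can tend to infinity are exactly the strategies, with measurement operators of rank at most one, for a Bell experiment with two settings per party. Plane rotations give the deterministic classical strategies. So plane rotations test a Bell inequality, while finiteness is governed by the corresponding quantum bound.

Our third result, Theorem~\ref{thm:hard}, shows how complicated this condition is. Testing it is NP-hard, and its version for all eigenvalue multiplicities is undecidable, even for diagonal integer data. The undecidability rests on the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{jnvwy} and on a reduction to two settings that we prove here.

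Section~\ref{sec:eig} states the classification, and section~\ref{sec:fin} states the results on finiteness and ends with an example. Sections~\ref{sec:pf1}, \ref{sec:pf2}, and \ref{sec:pf3} prove the three theorems. Section~\ref{sec:concl} records what remains open.

\textbf{Notation.} The superscripts $\T$ and $\HH$ denote the transpose and the conjugate transpose, and $E\succeq0$ says that $E$ is Hermitian positive semi-definite. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\F}$ for the Frobenius norm, $e_i$ for the $i$th coordinate vector, and $\one$ or $\one_d$ for a vector of ones. For real matrices, $\langle C,P\rangle=\sum_{i,j}c_{ij}p_{ij}$. All constants implied by $O(\cdot)$ are absolute.

\section{When Eigenvectors Are Optimal}\label{sec:eig}
Let $B\in\bbC^{n\times n}$ be Hermitian and nonsingular, with $n_+$ positive and $n_-$ negative eigenvalues, and let $0\le k_\pm\le n_\pm$ and $k=k_++k_-\ge1$. Put
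\[
J=\diag(I_{n_+},-I_{n_-})=\diag(s),\quad \bbI_+=\{1,\dots,n_+\},\quad \bbI_-=\{n_++1,\dots,n\}.
\]
We assume throughout that the Hermitian matrices $A_t$ and $D_t$ \emph{share their eigenvectors}. By this we mean that there are a matrix $U$ and a unitary $Q=\diag(Q_+,Q_-)$, partitioned like $J_k$, such that
\begin{equation}\label{eq:share}
U^{\HH}BU=J,\qquad U^{\HH}A_tU=\diag(a_t),\qquad Q^{\HH}D_tQ=\diag(\omega_t)\qquad(1\le t\le m).
\end{equation}
Neither the pencils nor the weights are assumed semi-definite.

Extend $\omega_t\in\bbR^k$ to $\hat\omega_t\in\bbR^n$ by inserting $n_+-k_+$ zeros after its first $k_+$ entries and $n_--k_-$ zeros at the end. We call
\[
C=[c_{ij}]=\sum_{t=1}^ma_t\hat\omega_t^{\T}\in\bbR^{n\times n}
\]
the \emph{cost matrix}. Every real matrix of rank at most $m$ with zero columns in the inserted positions is a cost matrix. If $X$ is feasible, then the columns of $U^{-1}XQ$ are $J$-orthonormal. By \cite[Corollary~5.12]{vese} they can be completed, in the inserted positions, to an element of
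\[
\cU=\{Y\in\bbC^{n\times n}:Y^{\HH}JY=J\}=\{Y\in\bbC^{n\times n}:YJY^{\HH}=J\}.
\]
Every element of $\cU$ arises in this way. Hence \eqref{eq:main} equals
\[
\mu(C):=\inf_{Y\in\cU}f_C(Y),\qquad\text{where}\quad f_C(Y):=\sum_{i,j}c_{ij}|y_{ij}|^2.
\]
If the columns of $XQ$ are chosen among the eigenvectors in $U$, the best value is
\[
\mu_0(C):=\min\Big\{\sum_jc_{\pi(j)j}:\ \pi\text{ is a permutation with }\pi(\bbI_\pm)=\bbI_\pm\Big\}\ge\mu(C).
\]
It is found by solving two assignment problems.

Fix $i,j\in\bbI_+$ and $i',j'\in\bbI_-$. Let $y_{ij}=y_{i'j'}=\cosh\theta$ and $y_{ij'}=y_{i'j}=\sinh\theta$, and complete $Y\in\cU$ by a permutation matrix in the other rows and columns. Then $f_C(Y)$ is a constant plus $(c_{ij}+c_{ij'}+c_{i'j}+c_{i'j'})\sinh^2\theta$. So $\mu(C)=-\infty$ unless $C$ passes the \emph{plane test}
\begin{equation}\label{eq:plane}
c_{ij}+c_{ij'}+c_{i'j}+c_{i'j'}\ge0\qquad\text{for all } i,j\in\bbI_+,\ \ i',j'\in\bbI_-.
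\end{equation}

\begin{theorem}\label{thm:class}
Fix a nonsingular Hermitian $B$, the matrix $J_k$ with $k_\pm\le n_\pm$, and $m\ge1$. The following are equivalent.
\begin{enumerate}[{\rm (a)}]
\item For all $A_t$, $D_t$ that satisfy \eqref{eq:share} and \eqref{eq:plane}, the infimum \eqref{eq:main} equals $\mu_0(C)$.
\item For all such $A_t$, $D_t$, the infimum \eqref{eq:main} is finite.
\item Either $m\le2$, or at least one of the following three conditions fails:
\begin{equation}\label{eq:crit}
\min\{n_+,n_-\}\ge2,\qquad\min\{k_+,k_-\}\ge1,\qquad\min\{n_+-k_+,\,n_--k_-\}=0.
\end{equation}
\end{enumerate}
\end{theorem}

For $m=1$ the plane test reads $(\lambda^+-\lambda^-)(\hat\omega_j+\hat\omega_{j'})\ge0$, where $\lambda^\pm$ run over the eigenvalues belonging to $\bbI_\pm$. It holds for a positive semi-definite pencil and $D\succeq0$, and then $\mu_0(C)$ is the right-hand side of \eqref{eq:lwzl}. Taking instead $k_-=0$, $m=k$, and $D_t=e_te_t^{\T}$ gives each column its own matrix.

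\begin{corollary}
Let $B$ be nonsingular and indefinite, let $k\le n_+$, and suppose that $U^{\HH}BU=J$ and that $U^{\HH}A_1U,\dots,U^{\HH}A_kU$ are real diagonal. Then $\sum_jx_j^{\HH}A_jx_j$ is bounded below over $X=[x_1,\dots,x_k]$ with $X^{\HH}BX=I_k$ if and only if every pencil $A_j-\lambda B$ is positive semi-definite. In that case $k$ of the columns of $U$ attain the minimum.
\end{corollary}

The basic failure has $k=n=4$ and $n_\pm=2$. Let
\begin{equation}\label{eq:C0}
C_0=\left[\begin{array}{rr|rr}-1&3&-1&3\\3&-1&3&-1\\\hline-1&3&3&-1\\3&-1&-1&3\end{array}\right].
\end{equation}
Its first two rows have the same sum as its last two, so its rank is at most $3$. Each sum in \eqref{eq:plane} contains an odd number of entries $3$, so $C_0$ passes the plane test. Let $R(\varphi)$ be the $2\times2$ rotation through $\varphi$, and put
\begin{equation}\label{eq:Y0}
Y(\theta)=\begin{bmatrix}I_2&\\&R(\frac\pi4)\end{bmatrix}
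\begin{bmatrix}\cosh\theta\,I_2&\sinh\theta\,I_2\\\sinh\theta\,I_2&\cosh\theta\,I_2\end{bmatrix}
\begin{bmatrix}R(-\frac\pi8)&\\&R(\frac\pi8)\end{bmatrix}\in\cU.
\end{equation}
Each of the four blocks contributes $2(3\sin^2\frac\pi8-\cos^2\frac\pi8)=2(1-\sqrt2)$ times $\cosh^2\theta$ or $\sinh^2\theta$ to the cost. Therefore
\[
f_{C_0}(Y(\theta))=4(1-\sqrt2)\cosh2\theta\to-\infty\qquad(\theta\to\infty).
\]

\section{When the Infimum Is Finite}\label{sec:fin}
In this section $n_\pm\ge1$, and $C$ is any real $n\times n$ matrix. We need a few terms from quantum information, all of which can be stated in matrix language.

A \emph{measurement} on $\bbC^r$ is a finite family of positive semi-definite matrices with sum $I_r$. A \emph{strategy} consists of a unit vector $\psi\in\bbC^r\otimes\bbC^r$, for some $r\ge1$, and four measurements
\[
(E_i)_{i\in\bbI_+},\qquad(E_i)_{i\in\bbI_-},\qquad(F_j)_{j\in\bbI_+},\qquad(F_j)_{j\in\bbI_-}.
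\]
Its \emph{quantum correlation} is the $n\times n$ matrix $P$ with entries $p_{ij}=\psi^{\HH}(E_i\otimes F_j)\psi$. Thus rows and columns play the two parties of a Bell experiment, and the signs $\pm$ are the two settings of each party. The map $P\mapsto\langle C,P\rangle$ is called a \emph{Bell functional}. Let $\beta_d(C)$ be its infimum over the strategies in which all $E_i$ and $F_j$ have rank at most $d$. Its infimum over all strategies,
\[
\beta(C)=\inf_{d\ge1}\beta_d(C),
\]
is its \emph{Tsirelson bound}.

We shall also repeat every eigenvalue $d$ times, that is, replace $A_t$, $B$, $D_t$, and $J_k$ by their Kronecker products with $I_d$. This replaces $J$ by $J\otimes I_d$ and $C$ by $C^{[d]}=C\otimes\one_d\one_d^{\T}$. It has no effect on the plane test.

\begin{theorem}\label{thm:bell}
Let $n_\pm\ge1$ and $C\in\bbR^{n\times n}$.
\begin{enumerate}[{\rm (a)}]
\item If $\beta_1(C)<0$, then $\mu(C)=-\infty$. If $\beta_1(C)>0$, then $\mu(C)$ is finite and attained.
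\item Suppose $n_+=n_-$. Then $\mu(C)$ is finite if and only if $\beta_1(C)\ge0$, and in that case
\begin{equation}\label{eq:twosided}
-\max_\pi\sum_jc_{\pi(j)j}\le\mu(C)\le\mu_0(C),
\end{equation}
where $\pi$ runs over the permutations that interchange $\bbI_+$ and $\bbI_-$.
\item $\mu(C^{[d]})$ is finite for all $d\ge1$ if and only if $\beta(C)\ge0$.
\end{enumerate}
\end{theorem}

The sums in \eqref{eq:plane} are the values $\langle C,P\rangle$ of the deterministic strategies, those with $r=1$ and $E_i,F_j\in\{0,1\}$. So $C$ passes the plane test exactly when $\langle C,P\rangle\ge0$ is a Bell inequality. For \eqref{eq:C0} it is the inequality of Clauser, Horne, Shimony, and Holt \cite{chsh}. Tsirelson's bound for that inequality \cite{tsir}, which is recalled in \eqref{eq:sos} below, gives $\beta(C_0)=4-4\sqrt2$. Hence $C_0+\gamma\one\one^{\T}$ passes the plane test for $\gamma\ge0$, but by Theorem~\ref{thm:bell} and \eqref{eq:Y0} its infimum is finite exactly for $\gamma\ge\sqrt2-1$.

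In the next theorem one may take $B=J_k=J$, $m=n$, $A_t=\diag(Ce_t)$, and $D_t=e_te_t^{\T}$, so that all the data are diagonal.

\begin{theorem}\label{thm:hard}
Let $k=n$ and $n_+=n_-$.
\begin{enumerate}[{\rm (a)}]
\item It is NP-hard to decide, given an integer matrix $C$ of any even order, whether $\mu(C)=-\infty$.
\item No algorithm decides, given an integer matrix $C$ of any even order, whether $\mu(C^{[d]})$ is finite for all $d$.
\item For $n=8$, the set of real $C$ such that $\mu(C^{[d]})$ is finite for all $d$ is not semialgebraic. For every $d_0$ there is a $C\in\bbR^{8\times8}$ such that $\mu(C^{[d]})$ is finite for $d\le d_0$ and is $-\infty$ for some larger $d$.
\end{enumerate}
\end{theorem}

One might still hope that $\mu(C)=\mu_0(C)$ whenever $\mu(C)$ is finite. The following example, with $n_+=2$, $n_-=5$, and $k=7$, shows that this is false as well. It uses the cone
\[
\cZ=\{Z\in\bbC^{n\times n}:Z^{\HH}JZ=ZJZ^{\HH}=0\}
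\]
and the formula
\begin{equation}\label{eq:beta1}
\beta_1(C)=\min\{f_C(Z):Z\in\cZ,\ \|Z\|_{\F}=2\},
\end{equation}
which follows from Lemma~\ref{lm:cone}. Consider the zero pattern
\begin{equation}\label{eq:pattern}
\left[\begin{array}{cc|ccccc}
\ast&0&\ast&\ast&\ast&0&0\\
\ast&\ast&\ast&\ast&0&\ast&0\\\hline
0&\ast&\ast&0&\ast&\ast&\ast\\
0&0&\ast&\ast&\ast&\ast&\ast\\
\ast&\ast&0&\ast&\ast&\ast&\ast\\
\ast&\ast&0&\ast&\ast&\ast&\ast\\
\ast&\ast&0&\ast&\ast&\ast&\ast
\end{array}\right],
\end{equation}
where the starred entries are arbitrary.

\emph{Some $Y\in\cU$ has this pattern and $y_{13}\ne0$.} For small $\varepsilon>0$ let
\[
T=\begin{bmatrix}2&0&-\varepsilon^3&\varepsilon\\2\varepsilon^2&2&\varepsilon&4\varepsilon+\varepsilon^3\end{bmatrix},\qquad
G=[g_{ij}]=T^{\T}T-J_4,\qquad J_4=\diag(I_2,-I_2).
\]
The rows of $T$ are $J_4$-orthogonal, $g_{13}=0$, and $G\to\diag(3,3,1,1)$ as $\varepsilon\to0$. With $\tau=\sqrt{g_{33}/2}$, define the rows $w_1=(0,g_{23}/\tau,\tau,0)$ and $w_2=(0,0,\tau,g_{34}/\tau)$. The matrix $G-w_1^{\T}w_1-w_2^{\T}w_2$ has zero third row and column and tends to $\diag(3,3,0,1)$. So for small $\varepsilon$ it equals $\sum_{l=3}^5w_l^{\T}w_l$ for rows $w_3,w_4,w_5$ with zero third entry.

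Stacking $T,w_1,\dots,w_5$ gives a $7\times4$ matrix $Y_1$ with $Y_1^{\T}JY_1=J_4$. Complete it by three columns to $Y\in\cU$. The first two rows of $Y$ are $J$-orthogonal, so their parts in the last three columns are orthogonal in the usual sense. A unitary change of these three columns now produces \eqref{eq:pattern}, with $y_{13}=-\varepsilon^3$.

\emph{Every $Z\in\cZ$ with this pattern has $z_{13}=0$.} Write the leading $2\times4$ block of $Z$ as
\[
\begin{bmatrix}p&0&a&b\\q&r&c&d\end{bmatrix},
\]
and suppose $a\ne0$. The entries $(1,1)$ and $(1,2)$ of $ZJZ^{\HH}$ and the entry $(1,3)$ of $Z^{\HH}JZ$ give
\begin{equation}\label{eq:three}
|p|^2\ge|a|^2+|b|^2,\qquad p\bar q=a\bar c+b\bar d,\qquad\bar pa+\bar qc=0.
\end{equation}
In particular $p,q\ne0$. Since $Z^{\HH}JZ=0$, the last five rows of $Z$ span the same space as the first two. As $a\ne0$, row $3$ or row $4$ is therefore a nonzero combination of rows $1$ and $2$. Its zeros force $pd=qb$ or $r=0$. Since $ZJZ^{\HH}=0$, column $4$ is a combination of columns $1$ and $2$, so $r=0$ also implies $pd=qb$. Substituting $c=-\bar pa/\bar q$ and $d=qb/p$ into the middle relation of \eqref{eq:three} gives
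\[
1=\frac{|b|^2}{|p|^2}-\frac{|a|^2}{|q|^2}<1,
\]
a contradiction.

Now let $C_1$ have entries $1$ at the zeros of \eqref{eq:pattern} and $0$ elsewhere. Fix $0<\delta<|y_{13}|^2/\|Y\|_{\F}^2$ and put
\[
C=MC_1+\delta\one\one^{\T}-e_1e_3^{\T}.
\]
On the compact set in \eqref{eq:beta1}, the function $4\delta-|z_{13}|^2$ is positive wherever the nonnegative function $f_{C_1}$ vanishes. Hence $\beta_1(C)>0$ for large $M$, and $\mu(C)$ is attained by Theorem~\ref{thm:bell}(a). Yet
\[
\mu(C)\le f_C(Y)<0<7\delta\le\mu_0(C).
\]

\section{Proof of Theorem~\ref{thm:class}}\label{sec:pf1}
Two lemmas are needed. The second extends the way Liang and Li \cite{lili} use the first.

\begin{lemma}[Elsner and Friedland \cite{elfr}]\label{lm:ef}
For every square matrix $W$ with smallest singular value $\sigma$, there is a doubly stochastic matrix $[t_{ij}]$ such that $|w_{ij}|^2\ge\sigma^2t_{ij}$ for all $i,j$.
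\end{lemma}

Recall that $J=\diag(s)$. We call $C+us^{\T}+sv^{\T}$, with $u,v\in\bbR^n$, a \emph{shift} of $C$. Shifts generalize the replacement of $A$ by $A-\lambda_0B$.

\begin{lemma}\label{lm:shift}
A shift preserves the sums in \eqref{eq:plane} and changes $f_C$ by a constant on $\cU$. If some shift of $C$ is entrywise nonnegative, then $\mu(C)=\mu_0(C)$.
\end{lemma}

\begin{proof}
The sums are preserved because $s_i+s_{i'}=0$ for $i\in\bbI_+$ and $i'\in\bbI_-$. For $Y\in\cU$ we have $\sum_js_j|y_{ij}|^2=s_i$ and $\sum_is_i|y_{ij}|^2=s_j$, so $f_C$ changes by $s^{\T}(u+v)$.

For the last claim we may now assume that $C$ itself is nonnegative. Partition $Y\in\cU$ like $J$. Then $Y_{++}^{\HH}Y_{++}=I+Y_{-+}^{\HH}Y_{-+}$ and $Y_{--}^{\HH}Y_{--}=I+Y_{+-}^{\HH}Y_{+-}$, so the singular values of both diagonal blocks are at least $1$. Drop the off-diagonal blocks from $f_C(Y)$, and apply Lemma~\ref{lm:ef} and Birkhoff's theorem to each diagonal block. This gives $f_C(Y)\ge\mu_0(C)$.
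\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Clearly (a) implies (b). To show that (c) implies (a), we assume \eqref{eq:plane} and find a nonnegative shift. If $B$ is definite, adding a large multiple of $ss^{\T}=\one\one^{\T}$ will do. So let $n_\pm\ge1$. Below, $i$ ranges over $\bbI_+$ and $i'$ over $\bbI_-$.

Suppose first that \textbf{one of the conditions \eqref{eq:crit} fails}. It suffices to arrange, by a shift, that
\begin{equation}\label{eq:col}
c_{il}+c_{i'l}\ge0\qquad\text{for all }i,\ i'\text{ and }1\le l\le n,
\end{equation}
because a further shift with $u=0$ and $v_l=-\min_ic_{il}$ is then nonnegative. If $C$ has a zero column indexed in $\bbI_-$, the plane test gives \eqref{eq:col} for all $l\in\bbI_+$. The same holds with the signs exchanged. So \eqref{eq:col} holds if both $\bbI_+$ and $\bbI_-$ index a zero column, as they do when $k_+<n_+$ and $k_-<n_-$. It also holds if all columns indexed in one of the two sets vanish, as they do when $k_+=0$ or $k_-=0$. If $n_-=1$, the shift $C+(Ce_n)s^{\T}$ is in the latter situation, and if $n_+=1$, so is $C-(Ce_1)s^{\T}$.

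Suppose next that \textbf{there are at most two terms}. Then the entries of $C$ are the products $\xi_p^{\T}\eta_q$ of vectors $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_n\in\bbR^2$. Let $\cK$ be the convex cone generated by the vectors $\xi_i+\xi_{i'}$. The plane test says that the vectors $\eta_i+\eta_{i'}$ lie in the dual cone $\cK^*$. The cone $\cK$ is a point, a ray, a line, a pointed sector, a half-plane, or the plane. After a change of basis for the $\xi$'s and the dual change for the $\eta$'s, we therefore have $\cK=\cK_1\times\cK_2$, where each factor is $\{0\}$, $[0,\infty)$, or $\bbR$. Then $\cK^*=\cK_1^*\times\cK_2^*$. The two coordinates thus split $C$ into two matrices of the form $a\omega^{\T}$, each of which passes the plane test. It is enough to find a nonnegative shift of each.

If all sums $a_i+a_{i'}$ vanish, then $a$ is a multiple of $s$, and $0$ is a shift of $a\omega^{\T}$. The same applies to $\omega$. Otherwise each of the two families $a_i+a_{i'}$ and $\omega_i+\omega_{i'}$ has a nonzero member. Every product of a member of one family with a member of the other is nonnegative. So, after replacing $(a,\omega)$ by $(-a,-\omega)$ if necessary, both families are nonnegative. With $\kappa=\min_ia_i$ and $\kappa'=\min_i\omega_i$, the vectors $a-\kappa s$ and $\omega-\kappa's$ are nonnegative, and their outer product is a shift of $a\omega^{\T}$. Hence (c) implies (a).

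Suppose finally that \textbf{(c) fails}, so that $m\ge3$ and \eqref{eq:crit} holds. Replacing $(B,J_k)$ by $(-B,-J_k)$ and reordering if necessary, we may assume $k_+=n_+$. Enlarge $C_0$ in \eqref{eq:C0} to an $n\times n$ matrix $C'$ by repeating its second row and column until $\bbI_+$ is filled, and its fourth row and column until $\bbI_-$ is filled. Then $C'$ has rank at most $3$ and passes the plane test. Embedding \eqref{eq:Y0} in the identity matrix shows that $\mu(C')=-\infty$. The shift $C=C'+(C'e_n)s^{\T}$ keeps these three properties, and its columns $n_++2,\dots,n$ vanish. Since $k_+=n_+$ and $k_-\ge1$, it is a cost matrix. So (b) fails.
\end{proof}

\section{Proof of Theorem~\ref{thm:bell}}\label{sec:pf2}
We first identify the cone $\cZ$ with a set of strategies. Let $\cZ_d$ be the corresponding cone for $J\otimes I_d$, and partition its elements into $d\times d$ blocks $Z_{ij}$.

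\begin{lemma}\label{lm:cone}
The matrices $[\,\|Z_{ij}\|_{\F}^2\,]$ with $Z\in\cZ_d$ and $\|Z\|_{\F}=2$ are exactly the correlations of the strategies in which all $E_i$ and $F_j$ have rank at most $d$.
\end{lemma}

\begin{proof}
Given such a strategy, write $\psi=\sum_{a,b}\Psi_{ab}\,e_a\otimes e_b$, and factor $E_i=L_i^{\HH}L_i$ and $F_j^{\T}=R_j^{\HH}R_j$ with $L_i,R_j\in\bbC^{d\times r}$. Then
\[
p_{ij}=\tr(\Psi^{\HH}E_i\Psi F_j^{\T})=\|L_i\Psi R_j^{\HH}\|_{\F}^2.
\]
Stack the $L_i$ with $i\in\bbI_\pm$ into $L_\pm$, and likewise the $R_j$. The four matrices $L_\pm$, $R_\pm$ have orthonormal columns. Hence
\begin{equation}\label{eq:Z}
Z=L\Psi R^{\HH},\qquad L=\begin{bmatrix}L_+\\L_-\end{bmatrix},\quad R=\begin{bmatrix}R_+\\R_-\end{bmatrix},
\end{equation}
lies in $\cZ_d$, has $\|Z\|_{\F}=2$, and satisfies $\|Z_{ij}\|_{\F}^2=p_{ij}$.

Conversely, let $Z\in\cZ_d$ have rank $r$ and $\|Z\|_{\F}=2$. Scale its compact singular value decomposition to the form \eqref{eq:Z} with $L^{\HH}L=R^{\HH}R=2I_r$. Then $\Psi$ is positive diagonal and $\|\Psi\|_{\F}=1$. The equations of $\cZ_d$ give $L_+^{\HH}L_+=L_-^{\HH}L_-$ and $R_+^{\HH}R_+=R_-^{\HH}R_-$, so all four products equal $I_r$. The formulas above now define a strategy.
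\end{proof}

This proves \eqref{eq:beta1}, and it also shows that $\beta_1(C^{[d]})=\beta_d(C)$. The next lemma deals with the borderline case $\beta_1(C)=0$, where a compactness argument gives no information.

\begin{lemma}\label{lm:random}
Let $n_+=n_-$ and $Y\in\cU$. There are a random matrix $Z$, taking finitely many values in $\cZ$, and a doubly stochastic matrix $T$ with $T_{++}=T_{--}=0$, such that
\[
\bbE\,|z_{ij}|^2=|y_{ij}|^2+t_{ij}\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
By the hyperbolic CS decomposition (see \cite[section~5]{lwzl} or \cite[Lemma~4.5]{lili}),
\[
Y=\begin{bmatrix}L_+&\\&L_-\end{bmatrix}\begin{bmatrix}\Gamma&\Sigma\\\Sigma&\Gamma\end{bmatrix}\begin{bmatrix}R_+&\\&R_-\end{bmatrix}^{\HH},
\]
where $L_\pm$ and $R_\pm$ are unitary, $\Sigma\succeq0$ is diagonal, and $\Gamma=(I+\Sigma^2)^{1/2}$. Let $\Theta$ be a random diagonal matrix with independent diagonal entries $\pm1$ and mean $\Sigma\Gamma^{-1}$. Put
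\[
Z=\begin{bmatrix}L_+\\L_-\Theta\end{bmatrix}\Gamma\begin{bmatrix}R_+\\R_-\Theta\end{bmatrix}^{\HH}
=\begin{bmatrix}L_+\Gamma R_+^{\HH}&L_+\Theta\Gamma R_-^{\HH}\\L_-\Theta\Gamma R_+^{\HH}&L_-\Gamma R_-^{\HH}\end{bmatrix}.
\]
Then $Z\in\cZ$ and $\bbE Z=Y$, so the identity holds with $t_{ij}$ the variance of $z_{ij}$. The diagonal blocks of $Z$ are not random. The diagonal entries of $\Theta\Gamma$ are independent, and they have variance $1$ because $\Gamma^2-\Sigma^2=I$. Hence the $(i,j)$ entry of $L_+\Theta\Gamma R_-^{\HH}$ has variance
\[
\sum_a|(L_+)_{ia}|^2\,|(R_-)_{ja}|^2.
\]
Thus $T_{+-}$ is a product of two doubly stochastic matrices, and so is $T_{-+}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bell}]
(a) Let $\beta_1(C)<0$. By \eqref{eq:beta1}, some $Z\in\cZ$ has $f_C(Z)<0$. Write it as in \eqref{eq:Z} with $\Psi$ positive diagonal, and complete $L_\pm$ and $R_\pm$ to unitary matrices $[L_\pm,L'_\pm]$ and $[R_\pm,R'_\pm]$. With $\Gamma=(I+\tau^2\Psi^2)^{1/2}$, the matrix
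\[
Y_\tau=\begin{bmatrix}L_+\Gamma R_+^{\HH}+L'_+(R'_+)^{\HH}&\tau L_+\Psi R_-^{\HH}\\\tau L_-\Psi R_+^{\HH}&L_-\Gamma R_-^{\HH}+L'_-(R'_-)^{\HH}\end{bmatrix}
\]
lies in $\cU$, and $Y_\tau/\tau\to Z$ as $\tau\to\infty$. So $f_C(Y_\tau)\to-\infty$.

Let $\beta_1(C)>0$. Suppose that $f_C$ is bounded above on a sequence $Y_l\in\cU$ with $\|Y_l\|_{\F}\to\infty$. Any limit point $Z$ of $2Y_l/\|Y_l\|_{\F}$ lies in $\cZ$ and has $f_C(Z)\le0$, contrary to \eqref{eq:beta1}. So the sublevel sets of $f_C$ in $\cU$ are compact, and the infimum is attained.

(b) Necessity is in (a). If $\beta_1(C)\ge0$, then $f_C\ge0$ on $\cZ$, and Lemma~\ref{lm:random} gives
\[
f_C(Y)=\bbE f_C(Z)-\langle C,T\rangle\ge-\langle C,T\rangle.
\]
Birkhoff's theorem, applied to $T_{+-}$ and $T_{-+}$, yields \eqref{eq:twosided}.

(c) If $\beta(C)<0$, then $\beta_1(C^{[d]})=\beta_d(C)<0$ for some $d$, and (a) applies. Let $\beta(C)\ge0$, and assume by symmetry that $l=n_--n_+\ge0$. Form $\hat C$ by prepending $l$ copies of the first row and column of $C$, and count the new indices as positive. Adding up the measurement operators of the repeated indices turns a strategy for $\hat C$ into a strategy for $C$ with the same value. So $\beta(\hat C)\ge0$, and $\mu(\hat C^{[d]})$ is finite by (b). Since
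\[
f_{\hat C^{[d]}}(\diag(I_{ld},Y))=f_{C^{[d]}}(Y)+ld\,c_{11},
\]
$\mu(C^{[d]})$ is finite too.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:pf3}
The hardness results for Bell functionals that we use involve more than two settings, while $J$ has only two signs. We remove the extra settings by letting each party draw its own setting from a measurement. This is the introspection idea of Natarajan and Wright \cite{nawr}, which Natarajan and Zhang \cite{nazh} used to reach a constant number of settings. We need exactly two settings and control of the ranks, so we give a direct proof.

A strategy with $N$ settings and $h$ outcomes consists of a unit vector $\psi\in\bbC^r\otimes\bbC^r$ and measurements $(E^x_a)_{a=1}^h$ and $(F^y_b)_{b=1}^h$ for $1\le x,y\le N$. We write $\langle T\rangle=\psi^{\HH}T\psi$ and omit identity factors in tensor products. A real array $g=(g^{xy}_{ab})$ gives the strategy the value
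\[
\sum_{x,y,a,b}g^{xy}_{ab}\,\langle E^x_a\otimes F^y_b\rangle.
\]
The numbers $\beta_d(g)$ and $\beta(g)$ are defined as before, and $\|g\|_1=\sum|g^{xy}_{ab}|$. For $N=2$, $g$ is a matrix $C$ with $n_\pm=h$. Constants count as functionals, since $\sum_{a,b}\langle E^1_a\otimes F^1_b\rangle=1$. By Naimark's dilation theorem, in bounding $\beta(g)$ from below we may assume that the strategy is \emph{projective}, that is, all its measurement operators are orthogonal projections.

Call a Hermitian unitary matrix a \emph{reflection}. For reflections $V,V'$ on the first factor and $W,W'$ on the second, put
\[
S(V,V';W,W')=V\otimes(W+W')+V'\otimes(W-W').
\]
This expression is symmetric in the two parties. Expanding the squares verifies the standard identity behind Tsirelson's bound \cite{tsir}:
\begin{equation}\label{eq:sos}
2\sqrt2\,I-S=\frac1{\sqrt2}\bigg[\Big(V-\frac{W+W'}{\sqrt2}\Big)^2+\Big(V'-\frac{W-W'}{\sqrt2}\Big)^2\bigg]\succeq0.
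\end{equation}
Let
\[
H_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad H_x=\begin{bmatrix}0&1\\1&0\end{bmatrix}\quad(x\ge2),
\]
and let $u^x_\alpha$ be a unit eigenvector of $H_x$ for the eigenvalue $\alpha=\pm1$. The matrix $S_*=S(H_1,H_2;H_1,H_2)$ has eigenvalues $2\sqrt2,0,0,-2\sqrt2$. A unit eigenvector $\psi_*$ for $2\sqrt2$ satisfies
\[
q^{xy}_{\alpha\alpha'}:=|(u^x_\alpha\otimes u^y_{\alpha'})^{\HH}\psi_*|^2=\frac{2\pm\sqrt2}{8}>\frac1{14}.
\]
The first lemma is the known rigidity of this configuration \cite{mcys,reuv}. We include a short proof.

\begin{lemma}\label{lm:rigid}
Suppose $\langle S(V,V';W,W')\rangle\ge2\sqrt2-\delta$. One can enlarge both spaces by direct summands, extend the four reflections to them, and identify each space with $\bbC^2\otimes\bbC^{r'}$, so that $V=W=H_1\otimes I$ and
\[
\|(V'-H_2\otimes I)\psi\|,\qquad\|(W'-H_2\otimes I)\psi\|,\qquad\|\psi-\psi_*\otimes\chi\|
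\]
are all $O(\sqrt\delta)$, for some unit vector $\chi\in\bbC^{r'}\otimes\bbC^{r'}$. Here $\psi_*$ occupies the two factors $\bbC^2$.
\end{lemma}

\begin{proof}
By Jordan's lemma, two reflections split into common blocks of order at most $2$. Pair each block of order $1$ with a new one carrying the opposite signs, and add blocks to make the two dimensions equal. In suitable bases, every block then has $V=H_1$ and $V'=\cos\varphi\,H_1+\sin\varphi\,H_2$ with $0\le\varphi\le\pi$. The same holds for $W,W'$ with an angle $\varphi'$.

On a product of two blocks, $S^2=4I-(VV'-V'V)\otimes(WW'-W'W)$, so $\|S\|^2\le4+4\sin\varphi\sin\varphi'$. Therefore, on that product,
\[
\|V'-H_2\|^2=2-2\sin\varphi\le\tfrac12(8-\|S\|^2)\le2\sqrt2\,(2\sqrt2-\|S\|).
\]
Weighting by the squared norms of the components of $\psi$ and summing gives $\|(V'-H_2\otimes I)\psi\|^2\le2\sqrt2\,\delta$. The same bound holds for $W'$. It follows that $\|(S-S_*\otimes I)\psi\|=O(\sqrt\delta)$.

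Since $0\preceq2\sqrt2\,I-S\preceq4\sqrt2\,I$, we also have $\|(2\sqrt2\,I-S)\psi\|^2\le4\sqrt2\,\delta$. So $\|(2\sqrt2\,I-S_*\otimes I)\psi\|=O(\sqrt\delta)$. The gap in the spectrum of $S_*$ puts $\psi$ within $O(\sqrt\delta)$ of the subspace of vectors $\psi_*\otimes\chi$, and hence of a unit vector in it.
\end{proof}

\begin{lemma}\label{lm:half}
There is an absolute integer constant $K$ with the following property. Let $g$ have $2N$ settings, $N\ge2$, and $h$ outcomes, and let $M>0$. There is an explicit functional $g_M$ with $N$ settings and $2h$ outcomes, linear in the pair $(g,M)$, such that
\[
\beta_d(g_M)\le\beta_d(g)\quad\text{for all }d,\qquad\beta(g_M)\ge\beta(g)-K\|g\|_1^2/M.
\]
\end{lemma}

\begin{proof}
Label the settings of $g$ by pairs $(x,\alpha)$ with $1\le x\le N$ and $\alpha=\pm1$. The new settings are the $x$, and the new outcomes are the pairs $(\alpha,a)$. For a new strategy put
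\[
V_x=\sum_{\alpha,a}\alpha E^x_{\alpha a},\qquad W_y=\sum_{\alpha',b}\alpha'F^y_{\alpha'b}.
\]
Define $g_M=\tilde g+M\Delta$, where $\tilde g$ and $\Delta$ have the values
\[
\tilde g=\sum\frac{g^{(x,\alpha)(y,\alpha')}_{ab}}{q^{xy}_{\alpha\alpha'}}\,\langle E^x_{\alpha a}\otimes F^y_{\alpha'b}\rangle,\qquad
\Delta=\sum_{x,y\ge2}\Big(2\sqrt2-\langle S(V_1,V_x;W_1,W_y)\rangle\Big).
\]

Take a strategy for $g$, with vector $\chi$ and operators $\bar E^{(x,\alpha)}_a$ and $\bar F^{(y,\alpha')}_b$. Put $\psi=\psi_*\otimes\chi$ and
\[
E^x_{\alpha a}=u^x_\alpha(u^x_\alpha)^{\HH}\otimes\bar E^{(x,\alpha)}_a,\qquad
F^y_{\alpha'b}=u^y_{\alpha'}(u^y_{\alpha'})^{\HH}\otimes\bar F^{(y,\alpha')}_b.
\]
The ranks are unchanged, $\Delta=0$, and $\tilde g$ takes the original value of $g$. This proves the first inequality.

For the second, take a projective strategy for $g_M$. Then $V_x$ and $W_y$ are reflections, so each term of $\Delta$ lies between $0$ and $\Delta$. By \eqref{eq:sos}, every $V_x\psi$ with $x\ge2$ is within $O(\sqrt\Delta)$ of $(W_1-W_2)\psi/\sqrt2$, and hence of $V_2\psi$. Similarly, every $W_y\psi$ with $y\ge2$ is within $O(\sqrt\Delta)$ of $W_2\psi$. Apply Lemma~\ref{lm:rigid} to $V_1,V_2,W_1,W_2$. Extend all measurements projectively to the added summands, consistently with these four reflections. No value changes, because $\psi$ vanishes there. We obtain
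\[
\|(V_x-H_x\otimes I)\psi\|=O(\sqrt\Delta),\qquad\|(W_y-H_y\otimes I)\psi\|=O(\sqrt\Delta)
\]
for all $x,y$, and $\|\psi-\psi_*\otimes\chi\|=O(\sqrt\Delta)$. Consequently
\begin{equation}\label{eq:phi}
\phi:=\Big(\frac{I+\alpha V_x}2\otimes\frac{I+\alpha'W_y}2\Big)\psi=\zeta\,(u^x_\alpha\otimes u^y_{\alpha'})\otimes\chi+O(\sqrt\Delta),
\end{equation}
where $\zeta$ is a scalar with $|\zeta|^2=q^{xy}_{\alpha\alpha'}$.

Let $E^x_a=\sum_\alpha E^x_{\alpha a}$ and $F^y_b=\sum_{\alpha'}F^y_{\alpha'b}$. The compressions
\[
\bar E^{(x,\alpha)}_a=(u^x_\alpha\otimes I)^{\HH}E^x_a(u^x_\alpha\otimes I),\qquad
\bar F^{(y,\alpha')}_b=(u^y_{\alpha'}\otimes I)^{\HH}F^y_b(u^y_{\alpha'}\otimes I)
\]
form measurements, so together with $\chi$ they are a strategy for $g$. By projectivity and \eqref{eq:phi},
\[
\langle E^x_{\alpha a}\otimes F^y_{\alpha'b}\rangle=\phi^{\HH}(E^x_a\otimes F^y_b)\phi
=q^{xy}_{\alpha\alpha'}\,\chi^{\HH}\big(\bar E^{(x,\alpha)}_a\otimes\bar F^{(y,\alpha')}_b\big)\chi+O(\sqrt\Delta).
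\]
Hence, for an absolute constant $K_0$, the value of $g_M$ is at least
\[
\beta(g)-K_0\|g\|_1\sqrt\Delta+M\Delta\ge\beta(g)-\frac{K_0^2\|g\|_1^2}{4M}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:two}
Given a rational array $g$, listed in full, and a rational $\varepsilon\in(0,1)$, one can compute in polynomial time a rational matrix $C$ with $n_+=n_-$ such that
\[
\beta_d(C)\le\beta_d(g)+\varepsilon\quad\text{for all }d,\qquad\beta(C)\ge\beta(g)-\varepsilon.
\]
\end{lemma}

\begin{proof}
Add settings with zero coefficients so that $N=2^\rho$ with $\rho\ge1$, and put $\eta=\varepsilon/(2\rho)$. Apply Lemma~\ref{lm:half} $\rho-1$ times, each time with $M=1+\lceil K\|g\|_1^2/\eta\rceil$ for the current $g$. The number of coefficients stays equal to $L=(Nh)^2$. After each step, replace every coefficient by a multiple of $\eta/L$ within distance $\eta/L$. This changes all values by at most $\eta$, and the two inequalities follow.

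One step replaces $\|g\|_1$ by at most $14\|g\|_1+O(ML)$. So it at most doubles $\log(2+\|g\|_1)$ and adds $O(\log(L/\eta))$. There are fewer than $\log_2N$ steps, so all numbers have polynomial length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Denominators can be cleared, so rational matrices suffice in (a) and (b).

(a) For a graph with $\ell\ge2$ vertices and edge set $\mathcal E$, let
\[
\kappa_*=\min_{z\in\{\pm1\}^\ell}\sum_{\{u,v\}\in\mathcal E}z_uz_v.
\]
Deciding whether $\kappa_*\le\kappa$ for a given integer $\kappa$ is the NP-complete maximum cut problem. We encode it by the almost-commuting argument of \cite{kkmtv,itkm}.

The first party has a setting for each pair $\{u,v\}$ of distinct vertices and outputs a sign for each of the two. The second party has a setting for each vertex and outputs one sign. Dummy settings and an ignored second sign make the formats equal. Weighting the measurement operators by these signs gives matrices $V^{uv}_u$, $V^{uv}_v$, and $W_u$. Let $g$ have the value
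\[
\sum_{\{u,v\}\in\mathcal E}\langle V^{uv}_u\otimes W_v\rangle+M\sum_{u\ne v}\big(2-2\langle V^{uv}_u\otimes W_u\rangle\big).
\]
Deterministic strategies give $\beta_1(g)\le\kappa_*$.

Now take a projective strategy, and let $\eta^2$ be the value of the second sum. The matrices above are reflections, $V^{uv}_u$ commutes with $V^{uv}_v$, and $\|(V^{uv}_u-W_u)\psi\|\le\eta$. So both $W_uW_v\psi$ and $W_vW_u\psi$ are within $2\eta$ of $V^{uv}_uV^{uv}_v\psi$. If $w$ is a product of at most $2\ell$ of the $W$'s, replacing its letters one at a time from the right shows that $w\psi$ is within $2\ell\eta$ of $V\psi$, for a unitary $V$ on the first factor. Therefore
\[
\|(W_uW_v-W_vW_u)w\psi\|=O(\ell\eta).
\]
Thus exchanging two adjacent letters in a product of length at most $2\ell$ changes its expectation by $O(\ell\eta)$.

Draw $z\in\{\pm1\}^\ell$ with probability $\|P_\ell^{z_\ell}\cdots P_1^{z_1}\psi\|^2$, where $P_u^{\alpha}=(I+\alpha W_u)/2$. For every matrix $T$,
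\[
\sum_{\alpha=\pm1}P_u^\alpha TP_u^\alpha=\tfrac12(T+W_uTW_u),\qquad
\sum_{\alpha=\pm1}\alpha P_u^\alpha TP_u^\alpha=\tfrac12(W_uT+TW_u).
\]
So $\bbE\,z_uz_v$ is an average of expectations of products in which $W_u$ and $W_v$ occur once, and every other letter occurs twice or not at all. Each such product reduces to $W_vW_u$ after $O(\ell^2)$ exchanges. Hence
\[
\bbE\,z_uz_v=\langle W_vW_u\rangle+O(\ell^3\eta)=\langle V^{uv}_u\otimes W_v\rangle+O(\ell^3\eta).
\]
The value of $g$ is therefore at least $\kappa_*-K_1\ell^5\eta+M\eta^2$ for an absolute integer $K_1$. With $M=2K_1^2\ell^{10}$ we get $\beta(g)\ge\kappa_*-\frac18$.

Apply Lemma~\ref{lm:two} to $g-\kappa-\frac12$ with $\varepsilon=\frac14$. If $\kappa_*\le\kappa$, then $\beta_1(C)<0$. If $\kappa_*\ge\kappa+1$, then $\beta_1(C)\ge\beta(C)>0$. By Theorem~\ref{thm:bell}(a), $\mu(C)=-\infty$ if and only if $\kappa_*\le\kappa$.

(b) Ji, Natarajan, Vidick, Wright, and Yuen \cite{jnvwy} compute from any Turing machine a rational functional $w$, the winning probability of a game, with the following property. Its supremum over all finite-dimensional strategies is $1$ if the machine halts, and at most $\frac12$ otherwise. Apply Lemma~\ref{lm:two} to $g=\frac34-w$ with $\varepsilon=\frac18$. Then $\beta(C)\le-\frac18$ if the machine halts, and $\beta(C)\ge\frac18$ otherwise. By Theorem~\ref{thm:bell}(c), an algorithm as in (b) would decide the halting problem.

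(c) Gao, Ji, and Liu \cite{gajl} proved that the closure $\mathcal Q$ of the set of finite-dimensional quantum correlations with four settings and two outcomes is not semialgebraic. The set $\mathcal Q$ is compact and convex, so it consists of the arrays on which every functional $g$ has value at least $\beta(g)$. By the Tarski--Seidenberg theorem, the function $g\mapsto\beta(g)$ in this format is not semialgebraic.

Let $\cK\subset\bbR^{8\times8}$ be the set in (c). Lemma~\ref{lm:half} with $N=h=2$ and Theorem~\ref{thm:bell}(c) give
\[
\beta(g)=\sup_{M>0}\beta(g_M)=\sup\big\{\gamma:\ g_M-\tfrac\gamma4\one\one^{\T}\in\cK\text{ for some }M>0\big\}.
\]
Since $g_M$ is linear in $(g,M)$, the set $\cK$ cannot be semialgebraic. On the other hand, the set of $C$ for which $\mu(C^{[d]})$ is finite for all $d\le d_0$ is semialgebraic, again by Tarski--Seidenberg. It contains $\cK$, so it contains $\cK$ strictly.
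\end{proof}

\section{Conclusion}\label{sec:concl}
For nonsingular $B$ and data that share their eigenvectors, the principle behind \eqref{eq:lwzl} extends to sums of two Brockett costs for all inertias. It extends to longer sums exactly when \eqref{eq:crit} fails. Under \eqref{eq:crit} the plane test is too weak, because it sees only the classical strategies of a Bell experiment, while the constraint set reaches quantum strategies at infinity. Finiteness for all multiplicities is equivalent to the nonnegativity of a Tsirelson bound.

Three points are left open. Theorem~\ref{thm:bell} does not decide whether $\mu(C)$ is finite when $n_+\ne n_-$ and $\beta(C)<\beta_1(C)=0$. We do not know the smallest order in which $-\infty<\mu(C)<\mu_0(C)$ can occur, though our results place it between $4$ and $7$. Finally, parts (a) and (b) of Theorem~\ref{thm:hard} let the number of terms grow, and we do not know whether three terms would suffice.

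\end{document}
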